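# Successive Enclosing Ellipsoids of Compact Semialgebraic Sets: Three per Step Suffice at a Fixed Relaxation Order

Claude

*Autonomous unpublished manuscript*

**Abstract.**
Kojima and Yamashita enclose a semialgebraic set $F\subset\mathbb R^n$ in an ellipsoid of prescribed shape by solving one SDP. We ask how many previously computed ellipsoids must be added to this SDP, as valid inequalities, for its repeated use to close the relaxation gap at a fixed order. Let $F$ be nonempty and described by polynomial inequalities of degree at most $2d$, one of which is a ball constraint. We prove that three ellipsoids per step and the dense relaxation of order $d+1$ suffice in every dimension. The shapes need only vary in an arbitrarily small neighborhood of the target shape, and the schedule of steps does not depend on $F$. Both numbers are optimal for this method. For every $n\ge3$ and every order, two ellipsoids per step fail on some set described by quadratic inequalities, and order $d$ can fail with any number of ellipsoids. The SDPs have bounded size, but all computed ellipsoids are stored, and no rate of convergence is proved.

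## 1 Introduction

An $n\times n$ positive semidefinite matrix $M$, a point $z$ and a number $\gamma$ determine the ellipsoidal set

$$E(M,z,\gamma)=\{x\in\mathbb R^n:(x-z)^TM(x-z)\le\gamma\}.$$

We call them its *shape*, *center* and *size*. We say "ellipsoid" also when $M$ is singular and the set is an elliptic cylinder. For a nonempty compact set $F$, let $\gamma^*(M)$ be the least size of an ellipsoid of shape $M$ containing $F$. When $F$ consists of the nearly optimal solutions of an optimization problem, $\gamma^*(M)$ is the best error bound of that shape.

Kojima and Yamashita [10] bound $\gamma^*(M)$ from above by maximizing a variance over Lasserre's relaxation [11] of $F$. Under an Archimedean assumption, the bound converges to $\gamma^*(M)$ as the relaxation order grows. See Tang, Lasserre and Yang [15, Theorem 2], and Nie and Demmel [13] for an earlier result with free shape. However, the relaxation of order $\omega$ has $\binom{n+2\omega}{n}$ variables. Section 5 of [10] tries a cheaper device, which is to add the last computed ellipsoid to the description of $F$ and solve again. The experiments reported there gave some improvement on certain instances and none on others, and the analysis was left open.

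That iteration carries one ellipsoid from step to step. We allow the shape to change and ask the following question.

> How many earlier ellipsoids must each SDP contain for the method to become exact in the limit, at a fixed relaxation order?

One might expect the number to grow with the dimension or the required accuracy. We show that it is **three** for every $n\ge3$. Suppose that the description of $F$ includes a ball constraint, and use the dense relaxation one order above the lowest admissible one. Then three ellipsoids per step suffice, provided that a dense set of shapes near $M$ is combined with all triples of earlier ellipsoids (Theorem 2.2). With two per step, there are counterexamples at every order, whatever shapes are used (Theorem 4.1). For $p$ quadratic constraints, each step has one moment matrix of size $\binom{n+2}{2}$ and at most $p+3$ localizing matrices of size $n+1$.

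The closest earlier convergence results are those of Kojima and Tunçel [8, 9]. Their successive convex relaxations reach the convex hull of a compact quadratically constrained set in a fixed lifting space. They use infinitely many valid inequalities per subproblem, or a finite number that depends on the accuracy. Ghaddar, Vera and Anjos [7] generate valid inequalities at a fixed degree and prove convergence for special binary problems. The hierarchy of Lasserre, Toh and Yang [12] has a semidefinite block of fixed size and a growing linear part. Ahmadi, Dash, Hua and Stellato [1] keep the degree fixed by splitting the domain. Here the domain is not split, and the number of added inequalities is an absolute constant.

As in [8], the proof studies a stationary limit of the iteration. The new step is to differentiate the limiting ellipsoids with respect to their shape. Three nearby shapes give two of the relations that a flat moment matrix would satisfy. We then show that relations obtained two at a time, from different moment matrices, already force a representing measure on $F$.

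Section 2 describes the method and states the convergence theorem, which is proved in Section 3. Section 4 treats quadratic constraints, giving the lower bound and an application to sensor network localization.

## 2 Main results

### 2.1 Notation and symbols

We write $\mathbb S^n$ for the symmetric matrices, with $\langle M,H\rangle=\operatorname{Trace}(MH)$ and the spectral norm, and $\mathbb S^n_+$ for the positive semidefinite cone. Put $\|v\|_M^2=v^TMv$. The space of polynomials of degree at most $d$ in $x\in\mathbb R^n$ is $\mathcal P_d$. Throughout,

$$F=\{x: f_k(x)\ge0\ (k=1,\dots,p)\}\neq\emptyset,\qquad f_1(x)=R^2-\|x\|^2. \tag{1}$$

Let $\omega_k=\lceil\deg f_k/2\rceil$ and $\omega_{\max}=\max_k\omega_k$, and fix an order $\omega\ge\omega_{\max}$.

The dense relaxation $K$ consists of the linear functionals $L$ on $\mathcal P_{2\omega}$ satisfying

$$L(1)=1,\qquad L(h^2)\ge0\ \ (h\in\mathcal P_\omega),\qquad L(f_kh^2)\ge0\ \ (h\in\mathcal P_{\omega-\omega_k},\ k=1,\dots,p).$$

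For a finite set $S\subset\mathcal P_2$, adding the inequalities $q\ge0$ $(q\in S)$ to (1) gives the relaxation

$$K(S)=\{L\in K: L(qh^2)\ge0\ \ (q\in S,\ h\in\mathcal P_{\omega-1})\}.$$

The ball constraint implies

$$L(x_j^2h^2)\le R^2L(h^2)\qquad(h\in\mathcal P_{\omega-1}). \tag{2}$$

With the Cauchy–Schwarz inequality, this bounds all moments. Thus $K(S)$ is compact and convex.

The mean and covariance of $L\in K$ are $m_L=L(x)$ and $\Sigma_L=L(xx^T)-m_Lm_L^T$. They satisfy $\Sigma_L\succeq O$ and $\|m_L\|^2+\operatorname{Trace}\Sigma_L\le R^2$. The polynomial $q=\gamma-\|x-z\|_M^2$ that defines $E(M,z,\gamma)$ satisfies

$$L(q)=\gamma-\langle M,\Sigma_L\rangle-\|m_L-z\|_M^2. \tag{3}$$

Finally, the minimum in $\gamma^*(M)=\min_z\max_{x\in F}\|x-z\|_M^2$ is attained at a point $z^*(M)$ of the convex hull of $F$. Hence $\gamma^*$ is continuous on $\mathbb S^n_+$.

### 2.2 The successive ellipsoidal enclosing method

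A *run of width $s$* consists of steps $t=1,2,\dots$. At step $t$, choose a nonzero $M_t\in\mathbb S^n_+$ and a set $I_t\subset\{1,\dots,t-1\}$ with $|I_t|\le s$. Put $S_t=\{q_i:i\in I_t\}$ and solve

$$\text{maximize }\ \langle M_t,\Sigma_L\rangle\quad\text{subject to }\ L\in K(S_t). \tag{4}$$

Let $L_t$ be any maximizer and $\gamma_t$ the optimal value. Define $z_t=m_{L_t}$ and $q_t=\gamma_t-\|x-z_t\|_{M_t}^2$.

Problem (4) is the Kojima–Yamashita problem for the enlarged description of $F$. It can be written as an SDP [10, Section 2.4]. The next lemma is theirs [10, Lemma 2.2 and Theorem 2.3].

**Lemma 2.1.** *We have $L(q_t)\ge0$ for every $L\in K(S_t)$, and $F\subset E(M_t,z_t,\gamma_t)$.*

*Proof:* By (3), the derivative of the objective along $(1-\lambda)L_t+\lambda L$ at $\lambda=0$ equals $-L(q_t)$. This gives the first assertion. By induction on $t$, evaluation at any point of $F$ belongs to $K(S_t)$, which gives the second. ∎

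Let $\mathcal U\subset\mathbb S^n_+$ be a closed convex set with nonempty interior, and let $\mathcal D$ be a countable dense subset of $\mathcal U\setminus\{O\}$. A run of width three is *exhaustive over $\mathcal D$* if its shapes lie in $\mathcal D$ and every pair $(M,I)$, with $M\in\mathcal D$ and $I$ a set of at most three indices, occurs as some $(M_t,I_t)$.

Such a schedule can be fixed without knowing $F$. Enumerate the pairs, and at step $t$ take the first unused one with $I\subset\{1,\dots,t-1\}$.

### 2.3 Convergence with three ellipsoids per step

**Theorem 2.2.** *Let $F$ be as in (1), let $\omega\ge\omega_{\max}+1$, and consider a run of width three that is exhaustive over $\mathcal D$. Then, for every $M\in\mathcal D$,*

$$\inf\{\gamma_t:M_t=M\}=\gamma^*(M).$$

*Moreover, $\|z_t-z^*(M)\|_M^2\le\gamma_t-\gamma^*(M)$ whenever $M_t=M$.*

The proof is completed in Section 3.4. For a single target shape $M$, singular or not, one may take $\mathcal U=\{M'\succeq O:\|M'-M\|\le\varepsilon\}$ with any $\varepsilon>0$, and include $M$ in $\mathcal D$. Using all shapes gives more.

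**Corollary 2.3.** *In Theorem 2.2, let $\mathcal U=\mathbb S^n_+$. Then the intersection of the computed ellipsoids is the convex hull of $F$. If this hull has nonempty interior, the infimum of their volumes is the minimum volume of an ellipsoid containing $F$.*

*Proof:* Let $y$ lie outside the convex hull, and choose $a$ with $a^Ty>\max_{x\in F}a^Tx$. By Theorem 2.2 and the continuity of $\gamma^*$, some sequence of computed triples $(M_t,z_t,\gamma_t)$ converges to a triple $(aa^T,z,\gamma^*(aa^T))$. The limit describes the narrowest slab with normal $a$ containing $F$. Its defining polynomial is negative at $y$, so $q_t(y)<0$ for some $t$. The second assertion follows from the continuity of $\gamma^*(M)^{n/2}(\det M)^{-1/2}$ on the positive definite matrices. ∎

**Remark 2.4.** The order in Theorem 2.2 cannot be lowered. For any $\omega\ge1$, take $n=1$, $f_1=1-x^2$ and $f_2=x^{2\omega-1}$. Then $\omega_{\max}=\omega$ and $F=[0,1]$. The average of the evaluations at $\pm1$ lies in $K$ and has the largest possible variance, $1$. By induction, every step of a run of any width returns $[-1,1]$.

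At order $\omega=1$ the iteration is useless for every $F$. Indeed, $q_t$ then enters only through $L(q_t)\ge0$, so Lemma 2.1 gives $K(S_t)=K$ for all $t$.

## 3 Analysis of the limiting ellipsoids

Throughout this section, $\omega\ge\omega_{\max}+1\ge2$.

### 3.1 Null polynomials

Call $h\in\mathcal P_\omega$ *null* for $L\in K$ if $L(h^2)=0$. By the Cauchy–Schwarz inequality, this means that $L(hh')=0$ for all $h'\in\mathcal P_\omega$. Thus the null polynomials form a linear space.

**Lemma 3.1.** *Let $L\in K$, $r\in\mathcal P_2$, and $q=\gamma-\|x-z\|_M^2$ with $M\succ O$.*

*(i) If $r$ is null, then $L(rh)=0$ for every $h\in\mathcal P_{2\omega-2}$.*

*(ii) If $L\in K(q)$ and $L(q)=0$, then $q$ is null.*

*(iii) If $q$ is null, $L\in K(r)$ and $L(r)=0$, then $r$ is null.*

*Proof:* (i) Repeated use of (2) shows that $rx^\alpha$ is null for $|\alpha|\le\omega-2$. Every monomial of degree at most $2\omega-2$ is the product of such an $x^\alpha$ and a monomial in $\mathcal P_\omega$.

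(ii) Put $u=M^{1/2}(x-z)$. Then $L(q^2)=\gamma L(q)-\sum_jL(qu_j^2)\le0$.

(iii) The form $(a,b)\mapsto L(rab)$ is positive semidefinite on $\mathcal P_1$. Its trace in the basis $1,u_1,\dots,u_n$ is $(1+\gamma)L(r)-L(rq)=0$, so the form vanishes. The products $ab$ span $\mathcal P_2$, and hence $L(r^2)=0$. ∎

### 3.2 A pairwise flat extension lemma

The flat extension theorem of Curto and Fialkow [4] produces an atomic measure when a single functional makes every quadratic polynomial equal to an affine one modulo null polynomials. The next lemma asks for only two such relations at a time. The moments of degree three and higher may depend on the pair.

**Lemma 3.2.** *Let $\Lambda$ be a linear functional on $\mathcal P_2$, and let $\phi:\mathcal P_2\to\mathcal P_1$ be linear and equal to the identity on $\mathcal P_1$. Suppose that for every $\psi_1,\psi_2\in\mathcal P_2$ there is an $L\in K$ that extends $\Lambda$ and for which $\psi_1-\phi(\psi_1)$ and $\psi_2-\phi(\psi_2)$ are null. Then $\Lambda$ is integration against a probability measure on at most $n+1$ points of $F$.*

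*Proof:* Call such an $L$ a *witness* for $(\psi_1,\psi_2)$. Let $A$ be the quotient of $\mathcal P_1$ by the subspace $\{a:\Lambda(a^2)=0\}$, with the inner product $\langle a,b\rangle=\Lambda(ab)$. This subspace is null for every witness. We use the same letter for an affine function and its class.

*Step 1: a product on $A$.* Put $T(a,b,c)=\Lambda(\phi(ab)c)$. A witness $L$ for $(ab,ac)$ gives

$$T(a,b,c)=L(abc)=T(a,c,b).$$

Hence $T$ is symmetric in all three arguments. It vanishes when $\Lambda(c^2)=0$, so it is well defined on $A$. Therefore $a\circ b=\phi(ab)$ defines a commutative product on $A$, with unit $1$ and

$$\langle a\circ b,c\rangle=T(a,b,c).$$

In particular, all multiplication operators are self-adjoint. Associativity is not yet known.

*Step 2: eigenvalues of idempotents.* Suppose that $e\circ e=e$ and $e\circ b=\theta b$ with $b\ne0$ in $A$. For a witness $L$ for $(e^2,eb)$, both $e^2-e$ and $eb-\theta b$ are null. Thus

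$$\theta^2\langle b,b\rangle=L((eb)^2)=L(e^2b^2)=L(eb^2)=\theta\langle b,b\rangle,$$

and $\theta\in\{0,1\}$.

*Step 3: splitting $A$.* Suppose that we have mutually orthogonal nonzero idempotents $e_1,\dots,e_j$, where $j\ge0$, with $A\circ e_i=\mathbb Re_i$. Let $B$ be their orthogonal complement, and assume $B\neq\{0\}$. Self-adjointness gives $A\circ B\subset B$, so $e_i\circ B\subset B\cap\mathbb Re_i=\{0\}$. The projection of $1$ onto $B$ is therefore a unit for $B$. It follows that $T$, and hence the cubic form $T(b,b,b)$, does not vanish identically on $B$.

We now use the known construction of an extremal idempotent; see Tkachev [16, Proposition 2.1]. Let $u$ maximize this cubic form on the unit sphere of $B$, with value $\kappa>0$. For a unit vector $b\in B\cap u^\perp$, differentiation along $u\cos\tau+b\sin\tau$ at $\tau=0$ gives

$$T(u,u,b)=0,\qquad 2T(u,b,b)\le\kappa.$$

Thus $e=u/\kappa$ is an idempotent. Multiplication by $e$ preserves $B\cap e^\perp$ and has eigenvalues at most $1/2$ there. By Step 2 they are all zero. Hence $A\circ e=\mathbb Re$, and we may take $e_{j+1}=e$.

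By induction, $A$ has an orthogonal basis $e_1,\dots,e_\ell$, where $\ell\le n+1$, with $e_i\circ e_j=\delta_{ij}e_i$. Its unit is $1=\sum_ie_i$.

*Step 4: the measure.* Define $v^i\in\mathbb R^n$ by the equations $x_j=\sum_iv^i_je_i$ in $A$, and put $\lambda_i=\langle e_i,e_i\rangle>0$. Every affine function satisfies $a=\sum_ia(v^i)e_i$ in $A$. In particular, $e_i(v^j)=\delta_{ij}$. Since products of affine functions span $\mathcal P_2$, every $\psi\in\mathcal P_2$ satisfies

$$\phi(\psi)=\sum_i\psi(v^i)e_i\ \text{ in }A,\qquad \Lambda(\psi)=\sum_i\lambda_i\psi(v^i).$$

It remains to show that $v^i\in F$. Take a witness $L$ for $\psi_1=e_i^2$ and $\psi_2=\|x-v^i\|^2$. Then

$$L(\psi_1\psi_2)=\langle\phi(\psi_1),\phi(\psi_2)\rangle=\sum_j\lambda_j\psi_1(v^j)\psi_2(v^j)=0.$$

So each $(x_j-v^i_j)e_i$ is null. Write $f_k-f_k(v^i)=\sum_j(x_j-v^i_j)h_j$ with $\deg h_j\le2\omega-3$. By Lemma 3.1(i),

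$$L(f_ke_i^2)=f_k(v^i)\lambda_i.$$

The left side is nonnegative because $\omega-\omega_k\ge1$. Hence $f_k(v^i)\ge0$ for all $k$. ∎

### 3.3 Differentiation with respect to the shape

Fix an exhaustive run, and let $\mathcal Q$ be the closure of the set of triples $(M_t,z_t,\gamma_t)$. The shapes are dense in $\mathcal U$, and we have $\|z_t\|\le R$ and $0\le\gamma_t\le R^2\|M_t\|$. So for each $M\in\mathcal U$ we can define

$$g(M)=\min\{\gamma:(M,z,\gamma)\in\mathcal Q\text{ for some }z\}.$$

Choose a center $z(M)$ attaining this minimum, and put $q_M=g(M)-\|x-z(M)\|_M^2$. By (3),

$$\langle M,\Sigma_L\rangle+\|m_L-z(M)\|_M^2\le g(M)\qquad\text{for }L\in K(q_M). \tag{5}$$

The following lemma says that no triple of limiting ellipsoids improves any limiting size.

**Lemma 3.3.** *For any $M,M',M'',N\in\mathcal U$, there is an $L\in K(q_M,q_{M'},q_{M''})$ with $\langle N,\Sigma_L\rangle\ge g(N)$.*

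*Proof:* Choose three sequences of computed polynomials converging to $q_M$, $q_{M'}$ and $q_{M''}$, and let $I^\nu$ be the set of indices of their $\nu$th terms. Choose $N^\nu\in\mathcal D$ converging to $N$. The pair $(N^\nu,I^\nu)$ is used at some step $t_\nu$.

A subsequence of the maximizers $L_{t_\nu}$ converges to some $L\in K$. The added constraints pass to the limit, so $L\in K(q_M,q_{M'},q_{M''})$. The outputs of these steps converge to $(N,m_L,\langle N,\Sigma_L\rangle)$, which therefore lies in $\mathcal Q$. The definition of $g$ finishes the proof. ∎

We use two classical theorems. By Alexandrov's theorem, a convex function on an open convex subset of a Euclidean space has a second-order Taylor expansion at almost every point [5, Section 6.4]. By Stepanov's theorem, a map $f$ from an open subset of a Euclidean space to $\mathbb R^n$ is differentiable at almost every point $a$ at which $\|f(a+h)-f(a)\|=O(\|h\|)$ [6, 3.1.9]. Note that the interior of $\mathcal U$ consists of positive definite matrices.

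**Lemma 3.4.** *Both $g(\cdot)$ and $z(\cdot)$ are differentiable at almost every interior point of $\mathcal U$.*

*Proof:* Let $M',M''$ be interior points and $M=\lambda M'+(1-\lambda)M''$ with $0<\lambda<1$. Apply Lemma 3.3 with $N=M$. By (5), the resulting $L$ satisfies $\langle M,\Sigma_L\rangle=g(M)$ and $m_L=z(M)$. Averaging (5) for $M'$ and $M''$ now gives

$$\lambda\|z(M')-z(M)\|_{M'}^2+(1-\lambda)\|z(M'')-z(M)\|_{M''}^2\le\lambda g(M')+(1-\lambda)g(M'')-g(M). \tag{6}$$

In particular, $g$ is convex on the interior of $\mathcal U$.

At a point $M$ where $g$ has a second-order expansion, take $\lambda=1/2$, $M'=M+H$ and $M''=M-H$. The right side of (6) is $O(\|H\|^2)$. Since $M\succ O$, we get $\|z(M+H)-z(M)\|=O(\|H\|)$, and Stepanov's theorem applies. ∎

**Lemma 3.5.** *If $g(\cdot)$ and $z(\cdot)$ are differentiable at an interior point $M$ of $\mathcal U$, then $g(M)\le\gamma^*(M)$.*

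*Proof:* Write $z=z(M)$ and $\Sigma=\nabla g(M)$, and let $\dot z(H)$ be the derivative of $z(\cdot)$ at $M$ in the direction $H$. We first claim that, for any $M',M''\in\mathcal U$, some $L\in K(q_M,q_{M'},q_{M''})$ satisfies

$$m_L=z,\qquad\Sigma_L=\Sigma,\qquad L(q_M)=0. \tag{7}$$

Let $Z$ be the set of $L\in K(q_M,q_{M'},q_{M''})$ with $m_L=z$ and $L(q_M)=0$. The map $L\mapsto\Sigma_L$ is affine on $Z$, so its image is compact and convex.

Fix $H\in\mathbb S^n$. For small $\delta>0$, Lemma 3.3 with $N=M+\delta H$ gives an $L_\delta\in K(q_M,q_{M'},q_{M''})$ with

$$\langle M+\delta H,\Sigma_{L_\delta}\rangle\ge g(M+\delta H).$$

By (5), $\langle M,\Sigma_{L_\delta}\rangle\le g(M)$, and so

$$\langle H,\Sigma_{L_\delta}\rangle\ge\frac{g(M+\delta H)-g(M)}{\delta}.$$

Let $L$ be a limit point as $\delta\downarrow0$. The first of these two displayed inequalities gives $\langle M,\Sigma_L\rangle\ge g(M)$, so $L\in Z$ by (3) and (5). The second gives $\langle H,\Sigma_L\rangle\ge\langle H,\Sigma\rangle$. As $H$ is arbitrary, $\Sigma$ cannot be strictly separated from the image of $Z$. This proves the claim.

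The derivative of $M'\mapsto q_{M'}$ at $M$ in the direction $H$ is the polynomial

$$r_H=\langle H,\Sigma\rangle-(x-z)^TH(x-z)+2\dot z(H)^TM(x-z),$$

which depends linearly on $H$. Given $H_1,H_2\in\mathbb S^n$, apply the claim with $M'=M+\delta H_1$ and $M''=M+\delta H_2$, and call the resulting functional $L^\delta$. By Lemma 3.1(ii) and (i), $L^\delta(q_Mh^2)=0$ for every $h\in\mathcal P_{\omega-1}$. Hence

$$L^\delta\Big(\frac{q_{M+\delta H_i}-q_M}{\delta}\,h^2\Big)\ge0\qquad(i=1,2).$$

A limit point $L$ as $\delta\downarrow0$ therefore lies in $K(q_M,r_{H_1},r_{H_2})$ and satisfies (7). From (7) we get $L(r_{H_i})=0$. By Lemma 3.1(ii) and (iii), both $r_{H_1}$ and $r_{H_2}$ are null for $L$.

Let $\Lambda$ be the functional on $\mathcal P_2$ with $\Lambda(1)=1$, mean $z$ and covariance $\Sigma$. For $\psi\in\mathcal P_2$ with quadratic part $x^THx$, put $\phi(\psi)=\psi+r_H\in\mathcal P_1$. We have just verified the hypothesis of Lemma 3.2 for $\Lambda$ and $\phi$. So some probability measure $\mu$ on $F$ has mean $z$ and covariance $\Sigma$. By (3) and (7),

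$$g(M)=\langle M,\Sigma\rangle=\int\|x-z\|_M^2\,d\mu\le\int\|x-z^*(M)\|_M^2\,d\mu\le\gamma^*(M).\qquad∎$$

### 3.4 Proof of Theorem 2.2

Fix $M\in\mathcal D$ and $\varepsilon>0$. By Lemmas 3.4 and 3.5, $g\le\gamma^*$ on a dense subset of $\mathcal U$. Since $\gamma^*$ is continuous, the definition of $g$ gives an index $i$ with

$$\|M_i-M\|\le\varepsilon,\qquad\gamma_i\le\gamma^*(M)+\varepsilon.$$

At a step $t$ that uses the pair $(M,\{i\})$, we have $L_t(q_i)\ge0$. Hence

$$\gamma_t=\langle M,\Sigma_{L_t}\rangle\le\langle M_i,\Sigma_{L_t}\rangle+\varepsilon R^2\le\gamma^*(M)+\varepsilon(1+R^2).$$

By Lemma 2.1, every step with shape $M$ has $\gamma_t\ge\gamma^*(M)$. This proves the first assertion.

For the second, let $M_t=M$ and $q^*=\gamma^*(M)-\|x-z^*(M)\|_M^2$. For $0<\lambda<1$, the polynomial $(1-\lambda)q^*+\lambda q_t$ defines an ellipsoid of shape $M$ containing $F$. Its size is

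$$(1-\lambda)\gamma^*(M)+\lambda\gamma_t-\lambda(1-\lambda)\|z_t-z^*(M)\|_M^2,$$

which must be at least $\gamma^*(M)$. Subtract $\gamma^*(M)$, divide by $\lambda$ and let $\lambda\downarrow0$. ∎

## 4 Quadratic constraints

For quadratic constraints, Theorem 2.2 applies at order two. We first show that no fixed order compensates for the loss of the third ellipsoid.

### 4.1 Two ellipsoids per step are not enough

**Theorem 4.1.** *Let $n\ge3$ and $\omega\ge1$. There are sets $F$ of the form (1), with all $f_k$ quadratic, having the following properties.*

*(i) For one such set, $\gamma^*(I)\le1-1/(4n)$, while every run of width two at order $\omega$ satisfies*

$$\gamma_t\ge\operatorname{Trace}M_t/n\qquad\text{for all }t. \tag{8}$$

*(ii) For each $\varepsilon\in(0,1)$ there is such a set with $\gamma^*(I)\le\varepsilon$, for which (8) holds in every run of width two at order $\omega$ whose shapes are positive definite with condition number at most $2$.*

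In both cases, every step with $M_t=I$ returns a size of at least $1$.

The proof uses a measure on the boundaries of two ellipsoids that has covariance $I/n$ and cannot be concentrated by squares of low degree. Without the last requirement, such decompositions belong to the classical theory of hidden convexity of quadratic forms [3, 14].

**Lemma 4.2.** *For $n\ge3$ and $\omega\ge1$ there is an $\eta_0>0$ with the following property. If $N_1,N_2\succeq I/2$ have trace $n$, then some probability measure $\mu$ on $\{x:x^TN_1x=x^TN_2x=1\}$ has mean $0$ and covariance $I/n$, and satisfies*

$$\int(\|x-c\|^2-\eta_0^2)h^2\,d\mu\ge0\qquad(c\in\mathbb R^n,\ h\in\mathcal P_\omega). \tag{9}$$

*Proof:* After an orthogonal change of coordinates, $N_1-N_2=\operatorname{diag}(d_1,\dots,d_n)$ with $\sum_jd_j=0$. Since $n\ge3$, there is a unit vector $w$ with $\sum_jw_j=\sum_jd_jw_j=0$. For $\tau\in J=[-1/n,1/n]$ and $\sigma\in\{\pm1\}^n$, define

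$$y_j=\sigma_j\sqrt{1/n+\tau w_j},\qquad\beta=y^TN_1y,\qquad x(\sigma,\tau)=y/\sqrt\beta.$$

Then $\|y\|=1$, $y^TN_2y=\beta\in[1/2,n]$ and $\tau=\sum_jw_jy_j^2$.

For uniformly distributed $(\sigma,\tau)$, we have $\mathbb E\,yy^T=I/n$, and hence $\mathbb E\,\beta=1$. Define $\mu$ by

$$\int f\,d\mu=\mathbb E\,[\beta f(x(\sigma,\tau))].$$

This is a symmetric probability measure on the required set, with covariance $I/n$.

Fix $h\in\mathcal P_\omega$, and put

$$G_1(\tau)=\sum_\sigma\beta\,h(x(\sigma,\tau))^2,\qquad G_2(\tau)=\sum_\sigma\beta^\omega h(x(\sigma,\tau))^2.$$

In $G_2$, the terms of $h^2$ of odd degree cancel between $\sigma$ and $-\sigma$. What remains is the sum over $\sigma$ of a form of degree $2\omega$ in $y$. Only monomials with all exponents even survive this sum, so $G_2$ is a polynomial in $\tau$ of degree at most $\omega$. Also $2^{1-\omega}G_1\le G_2\le n^{\omega-1}G_1$. Equivalence of norms on polynomials of degree at most $\omega$ gives a constant $C=C(n,\omega)$ with

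$$\max_JG_1\le C\int_JG_1.$$

Suppose that $x(\sigma,\tau)$ and $x(\sigma',\tau')$ both lie within distance $\xi$ of $c$. Their norms are at least $1/\sqrt n$, so their normalizations satisfy $\|y-y'\|\le4\xi\sqrt n$. Therefore $|\tau-\tau'|\le2\|y-y'\|\le8\xi\sqrt n$. It follows that

$$\int_{\|x-c\|\le\xi}h^2\,d\mu\le8C\xi\sqrt n\int h^2\,d\mu.$$

For $\xi=1/(16C\sqrt n)$ we obtain $\int\|x-c\|^2h^2\,d\mu\ge(\xi^2/2)\int h^2\,d\mu$. Take $\eta_0=\xi/2$. ∎

*Proof of Theorem 4.1:* In case (i), let $\rho^2=1-1/(2n)$ and $\bar\rho^2=1-1/(4n)$. In case (ii), let $\rho=0$ and $\bar\rho^2=\varepsilon$. Put $\eta=\min\{\eta_0,\bar\rho-\rho\}$. Choose a finite subset $\mathcal C=-\mathcal C$ of the shell $\{\bar\rho\le\|x\|\le2\}$ whose open $\eta$-balls cover the shell, and define

$$F=\{x:4-\|x\|^2\ge0,\ \ \|x-c\|^2-\eta^2\ge0\ (c\in\mathcal C)\}.$$

Then $\{\|x\|\le\rho\}\subset F\subset\{\|x\|\le\bar\rho\}$, so $\gamma^*(I)\le\bar\rho^2$.

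We prove by induction on $t$ that (8) holds and that $q_t=\gamma_t-x^TM_tx$. By the induction hypothesis, $K(S_t)$ is invariant under $x\mapsto-x$. The average of $L_t$ and its reflection has objective value $\gamma_t+\|z_t\|_{M_t}^2$. Hence $M_tz_t=0$, and $q_t$ has the stated form.

Next, for each $i\in I_t$ we find a matrix $N_i$ with

$$N_i\succeq M_i/\gamma_i,\qquad N_i\succeq I/2,\qquad\operatorname{Trace}N_i=n.$$

In case (ii), take $N_i=nM_i/\operatorname{Trace}M_i$. In case (i), Lemma 2.1 gives $M_i/\gamma_i\preceq\rho^{-2}I$, and (8) gives $\operatorname{Trace}(M_i/\gamma_i)\le n$. Take the matrix $N_i$ of trace $n$ on the segment from $M_i/\gamma_i$ to $\rho^{-2}I$. Its smallest eigenvalue is at least

$$n-(n-1)\rho^{-2}=\frac n{2n-1}\ge\frac12.$$

Apply Lemma 4.2 to these matrices, using $I$ for any missing one when $|I_t|<2$. On the support of $\mu$ we have $\|x\|^2\le2$ and $q_i\ge0$ for $i\in I_t$. Together with (9), this shows that integration against $\mu$ belongs to $K(S_t)$. Its objective value is $\operatorname{Trace}M_t/n$, which proves (8). ∎

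**Remark 4.3.** One can see directly how a third ellipsoid removes this obstruction. For small $\delta>0$, consider

$$q=1-\|x\|^2,\qquad q+\delta(x_1^2-x_2^2),\qquad q+2\delta x_1x_2.$$

A feasible $L$ of order at least two with mean $0$ and covariance $I/n$ vanishes on all three. By Lemma 3.1(ii), $x_1^2-x_2^2$ and $2x_1x_2$ are then null. Adding their squares shows that $x_1^2+x_2^2$ is null, which contradicts $L(x_1^2+x_2^2)=2/n$.

### 4.2 The sensor network localization problem

Collect all sensor coordinates in one vector $x$, and write each exact distance equation as two quadratic inequalities. Assume that the equations are solvable and that every sensor is joined to an anchor by a path of known distances. Then a redundant ball constraint can be added.

Take $\omega=2$ and $\mathcal U=\mathbb S^n_+$, and let $\mathcal D$ consist of the nonzero rational matrices in $\mathcal U$. It contains the coordinate projector onto each sensor. By Theorem 2.2, the best error radius found for that sensor in an exhaustive run converges to the radius of the smallest ball containing all its feasible locations. In particular, it tends to zero exactly when the data determine the location of that sensor in the given dimension. By comparison, the bound of [10, Section 4.2], which uses the Biswas–Ye relaxation [2], must also cover realizations of the network in higher dimensions.

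## 5 Concluding discussion

For sets described with a ball constraint, the Kojima–Yamashita computation becomes exact in the limit with one extra relaxation order, small changes of shape and three earlier ellipsoids per step. In general, neither the order nor the number of ellipsoids can be reduced.

The theorem bounds the size of each SDP. It does not bound the number of steps or of stored ellipsoids, and the exhaustive schedule is not proposed as a practical algorithm. The proof suggests trying triples of nearby shapes $M$, $M+\delta H_1$, $M+\delta H_2$, but it gives no rate for such a rule. It also uses the dense relaxation and shapes from an open subset of $\mathbb S^n$, so it does not cover the sparse relaxation of [10, Section 3]. Finally, we have not decided whether two ellipsoids per step suffice when $n=2$.
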